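\documentclass[11pt]{article}

\usepackage{microtype,fullpage}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage[font=small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bphi}{\overline{\phi}}
\newcommand{\bLambda}{\overline{\Lambda}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\Cinit}{C_{\mathrm{init}}}
\newcommand{\Cpol}{C_{\mathrm{policy}}}

\title{A Short Proof of the Stability of Linear Fitted Q-Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted Q-iteration (FQI) evaluates a policy from offline data by repeated regression, and its error can grow exponentially with the number of rounds. Wang, Wu, Salakhutdinov and Kakade (2021) proved that linear FQI nevertheless succeeds with polynomially many samples in two cases: when the features are complete under Bellman backups, and when the distribution shift is low. This note proves both guarantees by one short argument. All sampling error is placed in a single random matrix, whose size is controlled by a variance computation, and the rest is a scalar recursion. The argument needs no perturbation bound for a matrix inverse or a matrix power, no Lyapunov equation and no covering net. It also gives smaller sample sizes, valid for all rounds at once. Under low distribution shift, the number of samples for mean squared error $\varepsilon$ drops from order $1/\varepsilon^2$ to order $1/\varepsilon$, still with no lower bound on the feature covariance.
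\end{abstract}

\section{Introduction}

Offline policy evaluation asks for the value of a target policy, given transitions drawn from some other distribution. Fitted Q-iteration (FQI) is the basic method for this task. Each round regresses on targets built from the previous estimate, so errors are passed from round to round. They can be amplified even when the features represent the value function exactly.

The main theoretical result of \citet{wang2021instabilities} is that either of two conditions prevents this in the discounted setting. Under \emph{policy completeness} and feature coverage, FQI is accurate at every state-action pair (their Lemma~4.2). Under \emph{low distribution shift}, it is accurate in mean square over the initial states (their Lemma~4.3). Both are derived from an identity (their Lemma~4.1) that expands the error in powers of a random matrix $L$, the empirical one-step regression operator. Since $L$ contains the inverse of the empirical covariance, most of the work goes into controlling this inverse and then the powers of $L$. The later, unified analysis of \citet{perdomo2023complete} also passes through these two steps.

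It is natural to ask whether either step is needed. We show that neither is.

\paragraph{Our Contributions.}
We prove both guarantees for the same algorithm and under the same assumptions. The idea is to leave the regression unsolved. Its normal equation is linear in the empirical moments. Replacing them by their means therefore costs a single additive term, which is a fixed random matrix applied to the current errors. If that matrix is small, the term is absorbed by the contraction of the population update, in whichever norm the contraction holds. This is Lemma~\ref{lem:main}, and the two guarantees are two choices of norm.

The complete proofs are in Appendix~\ref{sec:proofs}. They use no lemma from the literature on reinforcement learning. For a constant failure probability, the only concentration tool is Markov's inequality. Bernstein's inequality for vectors is quoted only to make the dependence on the failure probability logarithmic. Table~\ref{table:compare} compares the resulting sample sizes with the original ones.

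\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & \citet[Appendix A]{wang2021instabilities} & This note\\
\midrule
Policy completeness & $T^4H^2d/(\sigma\varepsilon^2)+T^2d^2/\sigma^6$ & $H^4d/(\sigma\varepsilon^2)+H^2d/\sigma^2$\\
Low distribution shift & $\Cinit^2T^6H^4d^3/\varepsilon^2$ & $\Cinit K^4H^2d^2/\varepsilon$\\
\bottomrule
\end{tabular}
\caption{\emph{Sufficient Sample Sizes}, up to constants and logarithmic factors. Here $d$ is the dimension, $\sigma$ is the least eigenvalue of the feature covariance, $H=1/(1-\gamma)$, and $K=1/(1-\gamma\Cpol^{1/2})$. The constants $\Cpol$ and $\Cinit$ are those of Assumption~\ref{ass:shift}. The number of rounds $T$ is at least $H$ in the first row and at least $K$ in the second.}
\label{table:compare}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Analyses of Linear FQI.}
Finite-horizon precursors of the two guarantees appear in \citet{duan2020minimax} and \citet{wang2021statistical}. The closest work to ours is \citet{perdomo2023complete}. They showed that completeness and low distribution shift both make the population update stable, and that stability suffices for FQI. The view that the two cases have a common cause is theirs. Section~\ref{sec:further} compares the proofs.

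Recent work gives sharp instance-dependent bounds for the scalar return. \citet{amortila2026unifying} do so for the fixed-point method LSTDQ. \citet{li2026qmmr} give a short telescoping proof of a data-dependent bound in the finite-horizon setting. These results concern a different algorithm or a different setting from the two guarantees above.

\paragraph{Proof Techniques.}
The ingredients of our proof are known, and the contribution is their arrangement. Passing one-step errors through a contraction is the classical approach to fitted value iteration \citep{munos2008finite}. It is usually applied to regression over a bounded function class, as in \citet{hu2021fast}, \citet{chang2022learning} and \citet{vanderlaan2025fitted}. Here the iterates are unconstrained, and the one-step error grows with them. Absorbing such an error into a contraction is a familiar device in stochastic approximation.

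\citet{pires2012statistical} bound the population residual of an estimated linear system by the errors in its coefficients, and suggest treating those errors as vectors under the Frobenius norm. Normalizing by the regularized covariance, so that the variance becomes a trace, comes from the theory of ridge regression \citep{caponnetto2007optimal}. The two contraction properties that we verify are ridge versions of those used by \citet{wang2021instabilities}. On-policy, the second goes back to \citet{tsitsiklis1997analysis}.

\section{Background}\label{sec:background}

\paragraph{Discounted Markov Decision Process.}
Fix an MDP with transition kernel $P$, random rewards in $[0,1]$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu_{\init}$. Put $H=1/(1-\gamma)$. As in \citet{wang2021instabilities}, the target policy $\pi$ is deterministic. Its value functions are
\[
Q^\pi(s,a)=\E\Big[\sum_{h\ge0}\gamma^hr_h\ \Big|\ s_0=s,\ a_0=a,\ \pi\Big],\qquad V^\pi(s)=Q^\pi(s,\pi(s)),
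\]
and both take values in $[0,H]$.

\paragraph{Offline Data.}
The data are $N$ independent copies of $(s,a,r,s')$. Here $(s,a)$ has distribution $\mu$, $r$ is a reward at $(s,a)$, and $s'\sim P(s,a)$. From now on, $\E$ without a subscript is the expectation over the data, and $\hE$ is the average over the $N$ samples.

\paragraph{Linear Function Approximation.}
We are given features $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|_2\le1$. The following assumption is in force throughout.

\begin{assumption}[Realizability]\label{ass:real}
Some $\theta^*\in\R^d$ with $\|\theta^*\|_2\le H\sqrt d$ satisfies $Q^\pi(s,a)=\phi(s,a)^\top\theta^*$ at every $(s,a)$.
\end{assumption}

\paragraph{Notation.}
For $S\succeq0$, let $\|x\|_S=(x^\top Sx)^{1/2}$. The Frobenius norm is $\|\cdot\|_F$. We fix a failure probability $\delta\in(0,1)$ and put $\ell=\log(2/\delta)$.

\paragraph{Concentration.}
We quote one standard inequality, due to \citet{pinelis1994optimum}, in the form given by \citet[Lemma~2]{smale2007learning}.

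\begin{fact}[Bernstein's inequality for vectors]\label{fact:bernstein}
Let $X_1,\ldots,X_N$ be independent copies of a random element $X$ of a Hilbert space, with $\|X\|\le B$ almost surely and $\E\|X\|^2\le v$. With probability at least $1-\delta$,
\[
\Big\|\frac1N\sum_{i=1}^NX_i-\E X\Big\|\le\sqrt{\frac{2v\ell}{N}}+\frac{2B\ell}{N}.
\]
\end{fact}

\section{A One-Step Analysis of Fitted Q-Iteration}\label{sec:fqi}

In this section we describe FQI, state a general lemma, and specialize it to the two cases.

\paragraph{Notation.}
For a sample $(s,a,r,s')$, write
\[
\phi=\phi(s,a),\qquad \bphi=\phi(s',\pi(s')),\qquad \zeta=r+\gamma\bphi^\top\theta^*-\phi^\top\theta^*.
\]
By realizability, $\zeta$ is the difference of $r+\gamma V^\pi(s')$ and $Q^\pi(s,a)$. Both lie in $[0,H]$, so $|\zeta|\le H$. The Bellman equation gives $\E[\zeta\mid s,a]=0$. Define the second moments
\[
\Lambda=\E[\phi\phi^\top],\quad \bLambda=\E[\bphi\,\bphi^\top],\quad \Gamma=\E[\phi\bphi^\top],\quad
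\Lambda_{\init}=\E_{s\sim\mu_{\init}}[\phi(s,\pi(s))\phi(s,\pi(s))^\top].
\]
Given a regularization parameter $\lambda>0$, put
\[
M=\Lambda+\lambda I,\qquad A=\gamma M^{-1}\Gamma.
\]
Neither matrix is random. The matrix $A$ is the linear part of the FQI update with infinite data.

\paragraph{The Algorithm.}
FQI starts from $\theta_0=0$ and uses the same data in every round $t\ge1$ to compute
\[
\theta_t=\hat\Lambda^{-1}\,\hE\big[\phi\,(r+\gamma\bphi^\top\theta_{t-1})\big],\qquad \hat\Lambda=\hE[\phi\phi^\top]+\lambda I.
\]
After $T$ rounds it returns $\hat Q_T(s,a)=\phi(s,a)^\top\theta_T$ and $\hat V_T(s)=\hat Q_T(s,\pi(s))$. In terms of the error $e_t=\theta_t-\theta^*$, the update is the normal equation
\begin{equation}\label{eq:normal}
\hE\big[\phi\,(-\phi^\top e_t+\gamma\bphi^\top e_{t-1}+\zeta)\big]=\lambda(e_t+\theta^*),\qquad e_0=-\theta^*.
\end{equation}

Solving \eqref{eq:normal} for $e_t$ gives $e_t=\gamma Le_{t-1}+w$, where $L=\hat\Lambda^{-1}\hE[\phi\bphi^\top]$ and $w=\hat\Lambda^{-1}(\hE[\phi\zeta]-\lambda\theta^*)$. Hence $e_T=\sum_{t=0}^{T-1}(\gamma L)^tw-(\gamma L)^T\theta^*$, which is Lemma~4.1 of \citet{wang2021instabilities}.\footnote{Their proof writes our $\zeta$ as $\gamma\zeta$. The last term is printed there with a plus sign, which does not affect their bounds.} We make no use of this identity. Working with \eqref{eq:normal} directly gives the following.

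\begin{lemma}\label{lem:main}
Let $\|\cdot\|$ be a norm on $\R^d$, and let $\kappa>0$ and $\tau\ge1$ be such that
\begin{equation}\label{eq:hyp}
\kappa\|x\|_2\le\|x\|\le\|x\|_M\qquad\text{and}\qquad\|Ax\|\le(1-1/\tau)\|x\|\qquad\text{for all }x\in\R^d.
\end{equation}
If $N\ge144\tau^2d\ell/\kappa^2$, then with probability at least $1-\delta$, simultaneously for all $T\ge0$,
\[
\|e_T\|\le\exp\Big(-\frac{T}{2\tau}\Big)\|\theta^*\|+2\tau\lambda\|M^{-1}\theta^*\|+6\tau H\sqrt{\frac{d\ell}{N}}.
\]
\end{lemma}

The three terms are the initial error, the ridge bias and the sampling error. It remains to choose the norm.

\paragraph{Policy Completeness.}
The first condition says that the Bellman backup of a linear function is linear.

\begin{assumption}[Policy Completeness]\label{ass:complete}
To each $\theta\in\R^d$ there corresponds $\theta'\in\R^d$ with $\phi(s,a)^\top\theta'=\E[r+\gamma\bphi^\top\theta\mid s,a]$ at every state-action pair $(s,a)$ of the MDP.
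\end{assumption}

Backups contract the supremum norm, so we apply Lemma~\ref{lem:main} to a multiple of that norm.

\begin{theorem}\label{thm:complete}
Let Assumption~\ref{ass:complete} hold, and let $\sigma>0$ be the least eigenvalue of $\Lambda$. If $\lambda\le\sigma^{3/2}/(2H)$ and $N\ge576H^2d\ell/\sigma^2$, then with probability at least $1-\delta$, for all $T\ge0$,
\[
\sup_{s,a}|\hat Q_T(s,a)-Q^\pi(s,a)|\le H\exp\Big(-\frac{T}{4H}\Big)+\frac{4H^2\lambda\sqrt d}{\sigma}+12H^2\sqrt{\frac{d\ell}{\sigma N}}.
\]
In particular, the error is at most $\varepsilon$ if also
\[
T\ge4H\log\frac{3H}{\varepsilon},\qquad\lambda\le\frac{\varepsilon\sigma}{12H^2\sqrt d},\qquad N\ge\frac{1296H^4d\ell}{\sigma\varepsilon^2}.
\]
\end{theorem}

\paragraph{Low Distribution Shift.}
The second condition compares second moments only, and it allows $\Lambda$ to be singular.

\begin{assumption}[Low Distribution Shift]\label{ass:shift}
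$\bLambda\preceq\Cpol\Lambda$ and $\Lambda_{\init}\preceq\Cinit\Lambda$, where $0\le\gamma^2\Cpol<1$.
\end{assumption}

Here $A$ contracts $\|\cdot\|_M$ by the Cauchy--Schwarz inequality, and the ridge term supplies $\kappa=\sqrt\lambda$.

\begin{theorem}\label{thm:shift}
Let Assumption~\ref{ass:shift} hold, and put $K=1/(1-\gamma\Cpol^{1/2})$. If $N\ge144K^2d\ell/\lambda$, then with probability at least $1-\delta$, for all $T\ge0$,
\[
\E_{s\sim\mu_{\init}}\big[(\hat V_T(s)-V^\pi(s))^2\big]\le\Cinit K^2\big(2\exp(-T/K)+32H^2d\lambda\big).
\]
In particular, the error is at most $\varepsilon$ if also
\[
T\ge K\log\frac{4\Cinit K^2}{\varepsilon},\qquad\lambda\le\frac{\varepsilon}{64\Cinit K^2H^2d}.
\]
For the largest such $\lambda$, the condition on $N$ reads $N\ge9216\,\Cinit K^4H^2d^2\ell/\varepsilon$.
\end{theorem}

\section{Further Methodological Discussion}\label{sec:further}

\paragraph{In what sense is the proof simpler?}
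\citet{wang2021instabilities} treat the two cases separately, with five auxiliary lemmas beyond their identity. For completeness, they use entrywise Chernoff bounds, a Neumann series for $\hat\Lambda^{-1}$, and a noncommutative binomial expansion of $L^t$. For low distribution shift, they use matrix concentration and a chain of comparisons between empirical norms. Both cases also use a tail bound for quadratic forms.

The simplest earlier treatment of both cases that we know is that of \citet{perdomo2023complete}. They first prove concentration for the estimated regression operator and the estimated reward vector, each of which contains an empirical inverse. They then expand the iterates as a power series and control it through the solution of a Lyapunov equation. Finally, they bound that solution under each assumption. Our proof replaces the first step by a trace computation, and it has no power series or Lyapunov equation to analyze. Their main theorem covers every stable instance, but it is stated for unregularized FQI with $\Lambda$ invertible. Its sample size also involves the leverage $\sup\|\phi\|_{\Lambda^{-1}}$, which Assumption~\ref{ass:shift} does not bound. That theorem alone therefore does not give Theorem~\ref{thm:shift}.

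\paragraph{Is any of the work hidden in Fact~\ref{fact:bernstein}?}
No. The fact is used once, to bound a centered sample mean $\Delta$. The variance bound \eqref{eq:variance} already gives $\E\|\Delta\|_F^2\le3d/N$. By Markov's inequality, $\|\Delta\|_F\le3\sqrt{d/(\delta N)}$ with probability at least $1-\delta$. Thus all of Section~\ref{sec:fqi} holds with $\ell=1/\delta$ without appeal to Fact~\ref{fact:bernstein}.

\paragraph{Are the original guarantees recovered in full?}
Yes. The original lemmas leave $\lambda$, $\delta$ and the polynomials to their proofs, so we compare with the values chosen there. As usual we take $\delta,\varepsilon\le1/2$, and also $\varepsilon\le\Cinit/2$ in the second case, so that the logarithms in those values are bounded away from zero. Our theorems do not need these restrictions. Our thresholds for $T$ are then at most constant multiples of the original $H\log(dH/\varepsilon)$ and $K\log(d\Cinit K/\varepsilon)$, and our sample sizes are no larger (Table~\ref{table:compare}). The original choices of $\lambda$ also meet our conditions. They are $\lambda\le\min\{\sigma^3/(20T),\,\varepsilon\sigma/(8T^2H\sqrt d)\}$ in the first case, and $\lambda$ of order $\varepsilon/(\Cinit T^2H^2d)$ in the second.

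One point of reading should be recorded. The printed statement of their Lemma~4.3 lists $d$, $1/\varepsilon$, $K$ and $1/\Cinit$ as the arguments of the polynomial. Its proof uses $\Cinit$ in place of $1/\Cinit$, and it also uses $H$. We follow the proof. When $\Cpol\ge1$ we have $H\le K$, so $H$ may be dropped from the list. In general both amendments are necessary, as Appendix~\ref{sec:example} shows.

\section{Discussion and Implications}

The two conditions of \citet{wang2021instabilities} enter the analysis only by supplying a norm in which the population update contracts. Given such a norm, the finite-sample guarantee takes one variance bound and one recursion. Since a single event serves every round, additional rounds of FQI require no additional data. We have not optimized the powers of $d$, $H$ and $K$, and the bounds are not meant to compete with the instance-dependent rates cited in Section~\ref{sec:related}.

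\appendix
\section{Omitted Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:main}}

Put $\eta=3\sqrt{d\ell/N}$ and $\alpha=1/(4\tau)$. The condition on $N$ says that $\eta\le\alpha\kappa$.

\paragraph{One random matrix.}
Stack the coefficients in \eqref{eq:normal} into the vector $z=(-\phi,\ \gamma\bphi,\ \zeta/H)\in\R^{2d+1}$, and set
\[
X=M^{-1/2}\phi z^\top,\qquad\Delta=\hE X-\E X.
\]
We have $\|z\|_2^2\le3$, and $M\succeq\kappa^2I$ by \eqref{eq:hyp}. Therefore
\begin{equation}\label{eq:variance}
\|X\|_F\le\sqrt3/\kappa,\qquad\E\|X\|_F^2\le3\operatorname{tr}(M^{-1}\Lambda)\le3d.
\end{equation}
By Fact~\ref{fact:bernstein} and $\sqrt{\ell/N}\le\kappa/12$, with probability at least $1-\delta$,
\[
\|\Delta\|_F\le\sqrt{\frac{6d\ell}{N}}+\frac{2\sqrt3\,\ell}{\kappa N}\le\Big(\sqrt6+\frac{\sqrt3}{6}\Big)\sqrt{\frac{d\ell}{N}}\le\eta.
\]
On this event, the rest of the proof is deterministic.

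\paragraph{One recursion.}
Let $u_t=(e_t,\ e_{t-1},\ H)\in\R^{2d+1}$. The left side of \eqref{eq:normal} is $\hE[\phi z^\top]u_t$. Since $\E[\phi\zeta]=0$, it equals $-\Lambda e_t+\gamma\Gamma e_{t-1}+M^{1/2}\Delta u_t$. So \eqref{eq:normal} rearranges to
\[
e_t=Ae_{t-1}-\lambda M^{-1}\theta^*+M^{-1/2}\Delta u_t.
\]
By the norm comparisons in \eqref{eq:hyp},
\[
\|M^{-1/2}\Delta u_t\|\le\|\Delta u_t\|_2\le\eta\big(\|e_t\|_2+\|e_{t-1}\|_2+H\big)\le\alpha\|e_t\|+\alpha\|e_{t-1}\|+\eta H.
\]
Also $\|Ae_{t-1}\|\le(1-4\alpha)\|e_{t-1}\|$. With $R=2\tau(\lambda\|M^{-1}\theta^*\|+\eta H)$, the triangle inequality gives
\[
(1-\alpha)\|e_t\|\le(1-3\alpha)\|e_{t-1}\|+2\alpha R,
\qquad\text{that is,}\qquad
\|e_t\|-R\le\frac{1-3\alpha}{1-\alpha}\big(\|e_{t-1}\|-R\big).
\]
The ratio lies between $0$ and $1-2\alpha$. Iterating from $e_0=-\theta^*$ gives $\|e_T\|\le\exp(-2\alpha T)\|\theta^*\|+R$, which is the claim. \qed

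\subsection{Proof of Theorem~\ref{thm:complete}}

Take $\|x\|=\sqrt\sigma\,\sup_{s,a}|\phi(s,a)^\top x|$. For every $x$,
\[
\sigma\|x\|_2\le\sqrt\sigma\|x\|_\Lambda\le\|x\|\le\sqrt\sigma\|x\|_2\le\|x\|_M.
\]
Together with $M\succeq\sigma I$, this gives
\begin{equation}\label{eq:inverse}
\|M^{-1}x\|\le\sigma^{-1/2}\|x\|_2\le\sigma^{-3/2}\|x\|.
\end{equation}

Apply Assumption~\ref{ass:complete} to $\theta=x$ and to $\theta=0$, and subtract. This yields $y$ with $\phi(s,a)^\top y=\gamma\,\E[\bphi^\top x\mid s,a]$ at every $(s,a)$. Taking suprema gives $\|y\|\le\gamma\|x\|$. Multiplying by $\phi(s,a)$ and averaging over $\mu$ gives $\Lambda y=\gamma\Gamma x$. Hence $Ax=M^{-1}\Lambda y=y-\lambda M^{-1}y$, and by \eqref{eq:inverse},
\[
\|Ax\|\le(1+\lambda\sigma^{-3/2})\,\gamma\|x\|\le\Big(1-\frac1{2H}\Big)\|x\|.
\]
So Lemma~\ref{lem:main} applies with $\kappa=\sigma$ and $\tau=2H$. We have $\|\theta^*\|\le H\sqrt\sigma$ because $0\le Q^\pi\le H$, and $\|M^{-1}\theta^*\|\le H\sqrt{d/\sigma}$ by \eqref{eq:inverse}. Insert these in the lemma and divide by $\sqrt\sigma$ to get the stated bound. The additional conditions make each of its three terms at most $\varepsilon/3$. \qed

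\subsection{Proof of Theorem~\ref{thm:shift}}

Take $\|\cdot\|=\|\cdot\|_M$, so that $\sqrt\lambda\|x\|_2\le\|x\|$. Assumption~\ref{ass:shift} gives $\gamma\|x\|_{\bLambda}\le(1-1/K)\|x\|_\Lambda$. For $y=Ax$, the Cauchy--Schwarz inequality then yields
\[
\|y\|_M^2=\gamma\,\E\big[(\phi^\top y)(\bphi^\top x)\big]\le\gamma\|y\|_\Lambda\|x\|_{\bLambda}\le(1-1/K)\|y\|_M\|x\|_M.
\]
So Lemma~\ref{lem:main} applies with $\kappa=\sqrt\lambda$ and $\tau=K$.

We bound its three terms. Since $\phi^\top\theta^*=\E[r+\gamma\bphi^\top\theta^*\mid s,a]$, taking $L^2$ norms gives
\[
\|\theta^*\|_\Lambda\le1+\gamma\|\theta^*\|_{\bLambda}\le1+(1-1/K)\|\theta^*\|_\Lambda.
\]
Thus $\|\theta^*\|_\Lambda\le K$, and $\|\theta^*\|_M\le K+H\sqrt{d\lambda}$. Next, $\lambda\|M^{-1}\theta^*\|_M\le\sqrt\lambda\|\theta^*\|_2\le H\sqrt{d\lambda}$. Finally, the condition on $N$ gives $6KH\sqrt{d\ell/N}\le H\sqrt\lambda/2$. Altogether,
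\[
\|e_T\|_M\le K\exp\Big(-\frac{T}{2K}\Big)+4KH\sqrt{d\lambda}.
\]
The mean squared error equals $\|e_T\|_{\Lambda_{\init}}^2\le\Cinit\|e_T\|_M^2$, so the stated bound follows from $(a+b)^2\le2a^2+2b^2$. The additional conditions make each of its two terms at most $\varepsilon/2$. \qed

\section{Additional Details on the Parameters}\label{sec:example}

This example is not used in the proofs. It shows that the sample size under low distribution shift must be allowed to grow with $H$ and with $\Cinit$.

Take one action, $d=2$, and four states with deterministic transitions, where $0<p\le1/(5H^2)$:
\begin{center}
\begin{tabular}{cccccc}
\toprule
State & Reward & Next state & Value & Feature & Mass under $\mu$\\
\midrule
$1$ & $0$ & $1$ & $0$ & $(0,0)$ & $0$\\
$2$ & $1$ & $2$ & $H$ & $(1,0)$ & $0$\\
$3$ & $1$ & $1$ & $1$ & $(1/H,0)$ & $1-p$\\
$4$ & $1$ & $2$ & $H$ & $(0,1)$ & $p$\\
\bottomrule
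\end{tabular}
\end{center}
Assumption~\ref{ass:real} holds with $\theta^*=(H,H)$. We have $\Lambda=\operatorname{diag}((1-p)/H^2,\,p)$ and $\bLambda=\operatorname{diag}(p,0)\preceq\Lambda/4$. So we may take $\Cpol=1/4$, and then $K\le2$.

If $N\le1/(2p)$, then with probability at least $1/2$ state $4$ is never sampled. In that case FQI returns $\hat V_T(4)=0$, whatever $\lambda$ and $T$ are.

First take $\mu_{\init}=\mu$ and $p=1/(5H^2)$. Then $\Cinit=1$, and on this event the mean squared error is at least $pH^2=1/5$. Hence order $H^2$ samples are needed, although $d$, $K$ and $\Cinit$ stay bounded.

Now fix $H$, concentrate $\mu_{\init}$ on state $4$, and let $p\to0$. Then $\Cinit=1/p$, and on the same event the error is $H^2\ge1$. Hence order $\Cinit$ samples are needed.

\end{document}
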